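# On Uniform Quadratic Convergence for Grasping Force Optimization From Newton Decrement at Most One

Claude

*Autonomous unpublished manuscript*

***Abstract*—Grasping force optimization can be posed as a max-det problem. Liu, Xu, and Li proved that a unit Newton step for this problem at least squares the Newton decrement. This gives quadratic convergence when the decrement is below one, but only after a delay that is unbounded on that region. We show that explicit step sizes for the same recursion remove the dependence on the initial point. Assume that the minimum is attained, that the initial point is feasible with decrement at most one, and that arithmetic is exact. Then the decrement falls below one half within $O(1+\min\{\rho,\ln(1+\Delta)\})$ iterations and is at least squared at every later one. Here $\Delta$ is the initial cost gap, and $\rho$ is at most the number of constraints and at most twice the largest block size. For friction cones $\rho\le 2$, so the delay is an absolute constant. Unit steps, damped steps, and exact line search can need $\Omega(\Delta)$ iterations under the same hypothesis. We also prove that no choice of step sizes improves the worst-case order of our bound, or extends it to a threshold larger than one.**

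***Index Terms*—Convergence analysis, grasping force optimization, max-det problem, Newton algorithm, principal angles, step size selection.**

## I. Introduction

A MULTIFINGERED hand that holds an object must find, in every control cycle, contact forces that balance the load and lie inside the friction cones. Since the time available is fixed, one would like to know in advance how many iterations the computation will take.

Buss *et al.* [1] expressed the friction constraints as positive definiteness of a matrix $P$. Dikin-type algorithms [2], interior point algorithms [3], [4], and Newton algorithms with $2\times2$ blocks [5] followed. Liu, Xu, and Li [6] studied several of these methods as instances of the recursion

$$P_{k+1}=P_k-\alpha_k\,\mathrm{grad}_T\Phi(P_k),\tag{1}$$

where $\Phi$ is the max-det cost and $-\mathrm{grad}_T\Phi$ is its Newton direction. They measured progress by the Riemannian length $d_2$ of this direction, which is the Newton decrement. Their main result [6, Theorem 4] is that $\alpha_k=1$ gives

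$$d_2(P_{k+1})\le d_2(P_k)^2.\tag{2}$$

Their proof builds on Faybusovich [7], and the linear programming case goes back to Roos and Vial [8].

Inequality (2) gives convergence when $d_2(P_0)<1$, but the convergence is not uniform. About $\log_2(1/(1-d_2(P_0)))$ iterations may pass before $d_2\le1/2$. The reason is that the region $d_2<1$ can contain points arbitrarily close to the boundary of a cone, as when one finger is about to slip. The gap $\Delta=\Phi(P_0)-\min\Phi$ is then arbitrarily large.

Other analyses do not remove this delay. Self-concordance bounds it by $O(1+\Delta)$ for damped steps and exact line search [9], [10]. Hildebrand [11] and Ivanova and Hildebrand [12] determined the best damping for general self-concordant functions, with step sizes at most one. Permenter's geodesic method [13] is proved to converge quadratically once a divergence from the optimum is at most $1/2$. The path-following bound of Dvurechensky and Nesterov [14] is of order $\sqrt\Delta$ times a factor that depends on the diameter of a level set. Their steps stay in the Dikin ellipsoid, however, and such steps can need $\Omega(\Delta)$ iterations from $d_2(P_0)<1$ (Proposition 1).

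In this paper, we determine what step size selection can achieve in (1) when the minimum is attained and $d_2(P_0)\le1$. First, we give explicit step sizes for which

$$d_2(P_k)\le 2^{-2^{k-k_0}}\quad(k\ge k_0),\qquad k_0\le 21+\min\{15\rho+K_0,\ 8\ln(1+\Delta)\}.$$

Here $K_0$ is an absolute constant and $\rho$ is the integer defined in (4). For grasping, $\rho\le2$, so $k_0$ is bounded independently of the initial forces, the load, the contact geometry, and the number of fingers. For general max-det problems, the dependence on $\Delta$ drops from linear to logarithmic. Second, we show that this order is optimal among all real step size sequences. Third, we show that if the threshold one is raised by any amount, every step size sequence needs $\Omega(\Delta)$ iterations on some problem with a single cone.

Several earlier ideas enter the proofs. Moving the primal and dual points together along one nearly singular direction is how feasibility is restored after a central cut [15], [16]. That procedure starts near a known center and uses a special direction. Bounding an iteration count by a number of irreversible events is due to Vavasis and Ye [17], and Monteiro and Tsuchiya [18] used it to obtain a bound with a doubly logarithmic term. Our events are threshold crossings of singular values, as in Allamigeon *et al.* [19]. The works [17]–[19] concern primal-dual path following for linear programs.

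Section II states the problem, and Section III computes the effect of one step. Section IV gives the step sizes, and Section V proves the main theorem. Section VI compares step size rules through lower bounds, and Section VII concludes. The counting argument is in the Appendix.

## II. The Max-Det Problem

Let $S^n$ be the space of real symmetric, or of Hermitian, $n\times n$ matrices, with $\langle X,Y\rangle=\mathrm{Tr}(XY)$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $X^H$ for the conjugate transpose.

*Problem 1:* Given $C\in S^n$ and linearly independent $B_1,\dots,B_m\in S^n$,

$$\min\ \Phi(P)=\mathrm{Tr}(CP)-\ln\det P\quad\text{subject to}\quad \mathrm{Tr}(B_iP)=f_i\ \ (1\le i\le m),\quad P>0.\tag{3}$$

We assume throughout that the minimum is attained, at $P^*$. This holds in particular for a nonempty bounded feasible set, the case treated in [6]. We put $\Delta=\Phi(P_0)-\Phi(P^*)$.

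Suppose that $C$, the $B_i$, and $P_0$ share a block diagonal structure with blocks of size at most $r$. The choice $r=n$ is always allowed. Define

$$\rho=\begin{cases}\min\{m,\ r-1\}&\text{in the real case,}\\ \min\{m,\ 2(r-1)\}&\text{in the Hermitian case.}\end{cases}\tag{4}$$

In grasping, $m=6$ and each finger contributes one $2\times2$ block. The block is real for a point contact with friction and Hermitian for a soft finger [5], [6]. Hence $\rho\le2$.

## III. Scaled Gradients and the Effect of One Step

Let $T^\perp=\mathrm{span}\{B_i\}$, with orthogonal complement $T$. The constrained gradient in the metric $g(P;X,Y)=\mathrm{Tr}(P^{-1}XP^{-1}Y)$ is

$$\mathrm{grad}_T\Phi(P)=PCP-P-\sum_i y_iPB_iP,$$

where the $y_i$ are chosen so that the result lies in $T$. Finding them takes one linear system with the matrix $\Gamma_{ij}=\mathrm{Tr}(B_iPB_jP)$. The recursion (1) preserves the block structure.

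Factor $P=EE^H$. The subspaces $\mathcal L=E^{-1}TE^{-H}$ and $\mathcal N=E^HT^\perp E$ are orthogonal complements. Let $\pi$ be the orthogonal projection onto $\mathcal L$, and put $D=\pi(I-E^HCE)$. Then

$$\mathrm{grad}_T\Phi(P)=-EDE^H,\qquad d_2(P)=\|D\|.$$

A different choice of $E$ conjugates these objects by a unitary matrix, which affects nothing below.

A step of size $\alpha$ leads to $P'=E(I+\alpha D)E^H$. It is feasible exactly when $I+\alpha D>0$. In that case we put $G=(I+\alpha D)^{1/2}$ and use the factor $EG$ at $P'$. Primes denote quantities at $P'$.

*Lemma 1:* For a feasible step, let

$$R=(1-\alpha)D+\alpha D^2,\qquad U=\alpha D(I+\alpha D)^{-1}.$$

Then $\mathcal N'=G\mathcal NG$, $U\in\mathcal L'$, and

$$D'=\pi'(R+GNG)\quad\text{for every }N\in\mathcal N.\tag{5}$$

*Proof:* By definition, $\mathcal N'=G\mathcal NG$ and $\mathcal L'=G^{-1}\mathcal LG^{-1}$. The latter contains $U=G^{-1}(\alpha D)G^{-1}$. We have $E^HCE=I-D$ modulo $\mathcal N$. Hence $I-GE^HCEG=I-G(I-D)G=R$ modulo $\mathcal N'$. □

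For $\alpha=1$ this gives

$$\|D'\|^2\le\mathrm{Tr}\,D^4,\tag{6}$$

which contains (2). The delay in (2) is governed by the number

$$\epsilon=1-\lambda_{\max}(D).$$

When $\epsilon<1$, we put $a=1-\epsilon$, choose a unit eigenvector $v$ for $a$, and write

$$D=aV+Y,\qquad V=vv^H,\qquad \eta=\|Y\|.\tag{7}$$

Thus $Yv=0$, and $\|D\|\le1$ implies $\eta^2\le2\epsilon$. Every $X\in S^n$ splits orthogonally as $X=X_1+X_o+X_2$, where

$$X_1=VXV,\qquad X_o=VX+XV-2VXV,\qquad X_2=(I-V)X(I-V).$$

*Lemma 2:* If $\|D\|\le1$, then $\epsilon>0$. If also $\epsilon<10^{-6}$, then

$$\ln\frac1{64\epsilon}\le2\big(\Phi(P)-\Phi(P^*)\big).$$

*Proof:* Since $\langle I-E^HCE,D\rangle=\|D\|^2$,

$$\Phi(P')-\Phi(P)=\alpha\,\mathrm{Tr}(D-D^2)-\ln\det(I+\alpha D).$$

If $\epsilon=0$, then $D=V$ and the right side is $-\ln(1+\alpha)$, which is unbounded below. So $\epsilon>0$.

For the second claim, take $\alpha=1/(4\sqrt\epsilon)$, so that $\alpha^2\eta^2\le1/8$. We have $y-\ln(1+y)\le y^2$ for $|y|\le1/2$, and $1+\alpha a\ge\alpha$. The right side is therefore at most $\alpha\epsilon+\alpha^2\eta^2-\ln\alpha\le-\ln(\alpha/2)$. □

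## IV. The Algorithm and Step Size Selection

### A. Short Steps

When $\epsilon$ is not small, we minimize $\|R\|$ over $\alpha$, in the manner of residual line searches for matrix equations [20]. This gives

$$\alpha_{\rm S}=\frac{\mathrm{Tr}(D^2-D^3)}{\|D-D^2\|^2}.\tag{8}$$

### B. Long Steps

When $\epsilon$ is small, $D$ is nearly of rank one and a much longer step is possible. Let $N=Y-\pi Y$ be the projection of $Y$ onto $\mathcal N$. Define

$$\alpha_{\rm I}=\Big(\frac{\epsilon}{16\eta^4}\Big)^{1/3},\qquad
\alpha_{\rm II}=\begin{cases}\min\Big\{\dfrac1{10\eta},\ \dfrac{\eta^2}{2\|N_o\|^2}\Big\}&\text{if }\eta>0\text{ and }\|Y-N\|\le\eta/2,\\[2mm]0&\text{otherwise,}\end{cases}$$

where a positive number divided by zero is $+\infty$. The long step size is

$$\alpha_{\rm L}=\min\Big\{\frac1{100\epsilon},\ \max\{\alpha_{\rm I},\alpha_{\rm II}\}\Big\}.\tag{9}$$

The candidate $\alpha_{\rm I}$ yields the logarithmic bound in $\Delta$. The candidate $\alpha_{\rm II}$ is used for the bound in $\rho$.

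*Algorithm 1: Newton Algorithm With Long Steps:*

Input: a feasible $P_0$ with $d_2(P_0)\le1$.

Step 1) Compute $D$ and $\epsilon$ at the current point. Stop if $D=0$.

Step 2) If $\epsilon\ge10^{-6}$, apply (1) with step size $\alpha_{\rm S}$ and go to Step 1.

Step 3) Otherwise apply (1) three times, with step sizes $\alpha_{\rm L},1,1$, and go to Step 1.

We call one execution of Step 3 a *cycle*. It counts as three iterations. Each iteration factors $\Gamma$ once, and a long step solves one more system with the same factorization. For $2\times2$ blocks, $\epsilon$ and $v$ have closed forms. If the algorithm stops, we regard all later iterates as equal to $P^*$.

## V. Convergence Analysis

We treat the two kinds of steps in turn.

*Lemma 3:* Let $0<d=\|D\|\le1$ and $\epsilon\ge10^{-6}$. The short step is feasible, and $\|D'\|\le\min\{d^2,\ 1-10^{-6}\}$. If $d<1$, then also $\|D'\|\le d^2/(\sqrt2(1-d))$.

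*Proof:* By (5), $\|D'\|\le\|R\|$ once the step is known to be feasible, so we bound $\|R\|$. Comparison with $\alpha=1$ gives $\|R\|\le\|D^2\|\le d^2$.

If $\lambda_{\min}(D)\ge-0.9$, then $\|D^2\|\le\|D\|_2\le1-10^{-6}$. Otherwise all eigenvalues of $D$ lie in $[-1,0.44]$, and comparison with $\alpha=1/2$ gives $\|R\|\le\|D(I+D)\|/2\le0.72$. In both cases $(I+\alpha D)(I-D)=I-R>0$. Since $I-D>0$, the step is feasible.

Let $\lambda_i$ be the eigenvalues of $D$. At the minimizing step size,

$$\|R\|^2\|D-D^2\|^2=\mathrm{Tr}D^2\,\mathrm{Tr}D^4-(\mathrm{Tr}D^3)^2=\sum_{i<j}\lambda_i^2\lambda_j^2(\lambda_i-\lambda_j)^2\le2\sum_i\lambda_i^4(d^2-\lambda_i^2)\le\frac{d^6}2.$$

The last claim follows from $\|D-D^2\|\ge d(1-d)$. □

For a step of size $\alpha\ge1$, put

$$s=\alpha\epsilon,\qquad x=\alpha\eta.$$

If $0\le s<1$ and $x<1$, the step is feasible, and

$$R=\sigma V+R_2,\quad \sigma=a(1-s),\qquad U=\tau V+U_2,\quad \tau=\frac{\alpha a}{1+\alpha a}\le a.$$

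Here $R_2=(1-\alpha)Y+\alpha Y^2$ and $U_2=\alpha Y(I+\alpha Y)^{-1}$. Consequently,

$$\|R_2\|\le x,\quad\|R_2+\alpha Y\|\le(1+x)\eta,\quad\|U_2\|\le\frac x{1-x},\quad\|U_2-\alpha Y\|\le\frac{x^2}{1-x}.\tag{10}$$

We do not require a long step to keep $d_2\le1$. By (6), it suffices to control the fourth powers of the eigenvalues of $D'$.

*Lemma 4:* Let $\|D\|\le1$, $\epsilon<10^{-6}$, and $\alpha=\alpha_{\rm L}$. Then $\alpha\ge\epsilon^{-1/3}/4>25$, the step is feasible, and

$$\mathrm{Tr}\,(D')^4\le1-\max\{s,x^4\}.\tag{11}$$

*Proof:* The lower bound on $\alpha$ follows from (9) and $\eta^2\le2\epsilon$. Also $s\le0.01$.

*Case 1: $\alpha\le\alpha_{\rm I}$.* Then $16x^4\le s$, so $x<0.16$ and the step is feasible. Let $Q=2\pi'-\mathrm{id}$, which is an isometry of $S^n$. Since $QU=U$, for every real $\beta$ we have

$$D'=\tfrac12(R-\beta U)+\tfrac12Q(R+\beta U).\tag{12}$$

Take $\beta=1-s-3x$, which lies in $[0.51,\,1-x]$. By (10),

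$$\sigma-\beta\tau\ge3ax\ge2x\ge\|R_2-\beta U_2\|.$$

Hence $\lambda_{\max}(R-\beta U)=\sigma-\beta\tau$. Next,

$$R_2+\beta U_2=(R_2+\alpha Y)+\beta(U_2-\alpha Y)-(s+3x)\alpha Y.$$

Using (10) and $\eta^2\le2s/25$, we get

$$\|R_2+\beta U_2\|\le(1+x)\eta+4x^2+sx\le(0.33+1+0.02)\sqrt s\le\sqrt{2s}.$$

Since $\sigma+\beta\tau\ge1$, (12) yields

$$\lambda_{\max}(D')\le\tfrac12(\sigma-\beta\tau)+\tfrac12\sqrt{(\sigma+\beta\tau)^2+2s}\le\sigma+\frac s2\le1-\frac s2.$$

Taking $\beta=0$ in (12) gives $\lambda_{\min}(D')\ge-(x+\|R\|)/2\ge-0.6$.

So each squared eigenvalue of $D'$ is at most $(1-s/2)^2$, and their sum is at most $\|R\|^2\le(1-s/2)^2+x^2$. The squared eigenvalues are therefore weakly majorized by $((1-s/2)^2,x^2,0,\dots,0)$. It follows that

$$\mathrm{Tr}\,(D')^4\le(1-s/2)^4+x^4\le1-2s+\tfrac32s^2+\tfrac s{16}\le1-s.$$

This is (11), because $x^4\le s$.

*Case 2: $\alpha>\alpha_{\rm I}$.* Then $\alpha\le\alpha_{\rm II}$. Hence $x\le0.1$, the step is feasible, and

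$$\|Y-N\|\le\eta/2,\qquad \tfrac34\eta^2\le\|N\|^2\le\eta^2,\qquad \alpha^3\|N_o\|^2\le x^2/2.$$

By (5), $\|D'\|\le\|Z\|$ with $Z=R+\alpha GNG$. We estimate the three parts of $Z$, noting that $G$ commutes with $V$.

From $\langle N,D\rangle=0$ and $\langle N,Y\rangle=\|N\|^2$ we get $v^HNv=-\|N\|^2/a$. Therefore

$$v^HZv=\sigma-\Big(1+\frac1{\alpha a}\Big)\alpha^2\|N\|^2\in\big[0,\ 1-s-\tfrac34x^2\big].$$

On $v^\perp$, the eigenvalues of $G^2$ lie in $[1-x,1+x]$. Thus

$$\|Z_o\|^2\le\alpha^2(1+\alpha)(1+x)\|N_o\|^2\le0.58x^2,$$

and $\|GN_2G-N_2\|\le x\eta$. Finally,

$$Z_2=(R_2+\alpha Y)-\alpha(Y-N_2)+\alpha(GN_2G-N_2),$$

so $\|Z_2\|\le(0.044+0.5+0.1)x$ and $\|Z_2\|^2\le0.42x^2$. Since $s+\frac34x^2\le0.02$, adding the three parts gives

$$\|D'\|^2\le1-1.9\big(s+\tfrac34x^2\big)+x^2\le1-s-0.4x^2.$$

This implies (11). □

We can now state the main result.

*Theorem 1:* There is an absolute constant $K_0$ with the following property. Suppose that Problem 1 attains its minimum and that $P_0$ is feasible with $d_2(P_0)\le1$. Then all iterates of Algorithm 1 are feasible, and there is an integer

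$$k_0\le21+\min\{15\rho+K_0,\ 8\ln(1+\Delta)\}\tag{13}$$

such that, for all $k\ge k_0$,

$$d_2(P_k)\le\min\Big\{2^{-2^{k-k_0}},\ d_2(P_0)^{2^k}\Big\}\tag{14}$$

and

$$d_2(P_{k+1})\le\min\Big\{1,\ \frac1{\sqrt2\,(1-d_2(P_k))}\Big\}\,d_2(P_k)^2.\tag{15}$$

*Proof:* Consider a cycle that starts at a point $P$ with $d_2(P)\le1$ and ends at $P^+$. By (11), $\|D'\|_2<1$, so the first unit step is feasible. By (6), it leads to a point with $d_2^2\le1-\max\{s,x^4\}$. The second unit step is then feasible as well, and

$$1-\epsilon^+\le d_2(P^+)\le1-\max\{s,x^4\}.\tag{16}$$

Since $s\ge25\epsilon$ and $s\ge\epsilon^{2/3}/4$, we obtain

$$d_2(P^+)\le(1-\epsilon)^8\le d_2(P)^8,\qquad 64\epsilon^+\ge(64\epsilon)^{2/3}.\tag{17}$$

By Lemma 3, a short step is followed only by short steps. The run thus consists of $J$ cycles and then short steps, and all its iterates are feasible.

Suppose that $J\ge1$. At the start of every cycle, $\ln(1/(64\epsilon))>9$. Lemma 2 and (17) give $9\le(2/3)^{J-1}\,2\Delta$, that is, $(3/2)^J\le\Delta/3$. Hence $3J\le8\ln(1+\Delta)$. The Appendix proves that $3J\le15\rho+K_0$.

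Put $k_0=3J+21$. By Lemma 3,

$$d_2(P_{k_0})\le(1-10^{-6})^{2^{20}}<1/2.$$

Now (14) and (15) follow from Lemma 3 and (17). □

*Corollary 1:* Consider a grasping problem with frictional point contacts or soft fingers whose minimum is attained. From any feasible $P_0$ with $d_2(P_0)\le1$, and for any $L\ge1$, Algorithm 1 reaches $d_2\le2^{-L}$ within $\log_2L+O(1)$ iterations. The additive constant is absolute.

*Proof:* Apply Theorem 1 with $\rho\le2$. □

*Remark 1:* The second term in (14) is the bound obtained by iterating (2). If $d=d_2(P_0)<1$, self-concordance gives $\Delta\le-d-\ln(1-d)$ [14, eq. (10)]. So even for unrestricted $\rho$, the delay is at most doubly logarithmic in $1/(1-d)$.

*Remark 2:* The limiting constant $1/\sqrt2$ in (15) is the best possible for one step of (1). Take $n=2$, the constraint $P_{12}=0$, $P=I$, and $C=I-\mathrm{diag}(d,-d)/\sqrt2$ with $0<d<1$. Then $D'=R$, and the identity in Lemma 3 gives $\min_\alpha\|R\|=d^2/\sqrt{2+d^2}$.

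## VI. Lower Bounds: A Comparative Study

All examples below are real instances of Problem 1 that attain their minimum. A dot denotes a component of the Newton direction.

### A. Existing Step Size Rules

The next result covers the unit step, the damped steps of [5], [9], [11], [12], the Dikin-type steps of [2], the path-following scheme of [14], and exact line search.

*Proposition 1:* There is a fixed instance with $n=3$ that has feasible points with $d_2(P_0)<1$ and arbitrarily large $\Delta$, from which each of the following needs $\Omega(\Delta)$ iterations to reach $d_2\le1/2$:

1. the recursion (1) with $0<\alpha_k\le1$;
2. any method whose steps have length at most one in the metric $g$ at the current point;
3. the recursion (1) with exact line search on $\Phi$.

*Proof:* Let $P=\mathrm{diag}(t,1+y,1-y)$ and $\Phi=t-\ln t-\ln(1-y^2)$. Then

$$\dot t=t(1-t),\qquad\dot y=-y\,\frac{1-y^2}{1+y^2},\qquad d_2^2=(1-t)^2+\frac{2y^2}{1+y^2}.$$

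Start from $t_0=\xi$ and $y_0=\sqrt\xi/2$ with $\xi$ small. Then $d_2(P_0)<1$ and $\Delta=\ln(1/\xi)+O(1)$. Reaching $d_2\le1/2$ requires $t\ge1/2$. In cases 1 and 2, each step at most doubles $t$, which proves the claim.

In case 3, consider a step from $(t,y)$ to $(t',y')$ with $t<t'\le1/2$ and $y\ne0$. Stationarity along the line reads

$$\frac{2y'(y'-y)}{1-y'^2}=(1-t')\Big(1-\frac t{t'}\Big)\in(0,1).$$

Since $y'-y$ has the sign of $-y$, so does $y'$. This forces $\alpha>1$, so $t'\ge3t/2$ and the right side is at least $1/6$. The equation then gives $y'^2<1/3$ and $|y'|\ge1/36$.

Whenever $0<y^2\le1/3$, feasibility requires $\alpha<2/|\dot y|\le4/|y|$. Hence $t_1\le9\sqrt\xi$, and each later step multiplies $t$ by at most $145$ until $t>1/2$. □

For small $\xi$, exact line search gives $d_2(P_1)>1$ in this example. So it does not inherit (2) from the unit step, and the comparison argument of [6, Remark 3] does not apply on the whole region $d_2<1$.

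### B. Arbitrary Step Sizes

*Theorem 2:* For every integer $q\ge1$, there are an instance with $\rho=q$ and a feasible $P_0$ with $d_2(P_0)<1$ and $\Delta\le7\cdot4^q$ such that the following holds. For all real step sizes that keep (1) feasible, $d_2(P_k)>0.98$ for $0\le k\le q$.

*Proof:* Put $w_j=10^{-3\cdot4^{q-j}}$ for $0\le j\le q$, so that $w_{j-1}=w_j^4$. Put $\kappa_j=w_j^{-3/2}$. The variables are $t\in\mathbb R$ and $b\in\mathbb R^q$. With $z_j=\kappa_jb_j$ and $u=t-|b|^2$, let

$$P=\mathrm{diag}\left(\begin{bmatrix}t&b^T\\b&I_q\end{bmatrix},\ 1+z_1,\ 1-z_1,\ \dots,\ 1+z_q,\ 1-z_q\right),$$

$$\Phi=t-\ln u-\sum_j\ln(1-z_j^2).$$

The minimum is at $t=1$, $b=0$. In the tangent coordinates $\dot u=\dot t-2b^T\dot b$ and $\dot b_j$, the gradient has entries

$$1-\frac1u,\qquad 2b_j\Big(1+\frac{\kappa_j^2}{1-z_j^2}\Big),$$

and the Hessian is diagonal with entries

$$\frac1{u^2},\qquad\frac2u+2\kappa_j^2\frac{1+z_j^2}{(1-z_j^2)^2}.$$

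Thus $d_2\ge|1-u|$, $\dot u=u(1-u)$, and $\dot b_j=-ug_jb_j$, where

$$g_j=\frac{1+\kappa_j^2/(1-z_j^2)}{1+u\kappa_j^2(1+z_j^2)/(1-z_j^2)^2}.$$

If $|z_j|\le1/2$ and $u\kappa_j^2\le1$, then $\kappa_j^2/4\le g_j\le3\kappa_j^2$. With $h=\alpha u$, a step from a point with $u\le1$ satisfies

$$u'=u+\alpha\dot u-\alpha^2|\dot b|^2\le u+|h|,\qquad z_j'=(1-hg_j)z_j.\tag{18}$$

Start from $u=w_0$ and $z_j=w_j^2$. Then

$$d_2(P_0)^2\le(1-w_0)^2+18w_0\sum_{j\ge1}w_j<1,\qquad\Delta\le\ln(1/w_0)\le7\cdot4^q.$$

We claim that $|h_k|\le12w_{k+1}$ for $0\le k<q$. Assume this for all indices below $k$, and put $j=k+1$. Then

$$u_0+\sum_{i<k}|h_i|\le13w_k\le0.013\,\kappa_j^{-2}.$$

By (18), $u_i\kappa_j^2\le1$ for $i\le k$. Also $\sum_{i<k}3\kappa_j^2|h_i|\le0.04$. Applying (18) step by step shows that $z_j$ stays in $[w_j^2/2,\,2w_j^2]$ through iteration $k$. Feasibility of the next step requires $|z_j'|<1$, and so

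$$|h_k|\le4w_j^3\,(1+2w_j^{-2})\le12w_j.$$

This proves the claim. It follows that $u_k\le13w_q=0.013$ for all $k\le q$. □

Fix an integer $\bar\rho\ge1$ and a number $\bar\Delta\ge28$, and consider all instances with $d_2(P_0)\le1$, $\rho\le\bar\rho$, and $\Delta\le\bar\Delta$. By Theorems 1 and 2, the best step sizes need

$$\Theta\big(\min\{\bar\rho,\ \ln\bar\Delta\}\big)$$

iterations in the worst case to reach $d_2\le1/2$. This holds even if they are chosen with knowledge of $P^*$.

### C. Sharpness of the Threshold

*Theorem 3:* For every $\gamma\in(0,1]$, there are instances with $n=2$, $m=1$, $d_2(P_0)\le1+\gamma$, and arbitrarily large $\Delta$ such that the following holds. For all real step sizes that keep (1) feasible, $d_2(P_k)\ge3/4$ for $k\le\Delta/8$.

*Proof:* For small $\mu>0$, let

$$P=\begin{bmatrix}t&b\\b&1\end{bmatrix},\qquad u=t-b^2,\qquad\Phi=\mu t-b-\ln u.$$

The minimum is at $u=1/\mu$, $b=1/(2\mu)$. Computing as above,

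$$\dot u=u(1-\mu u),\qquad\dot b=\frac u2(1-2\mu b),\qquad d_2^2=(1-\mu u)^2+\frac u2(1-2\mu b)^2.$$

Start from $u=\gamma$, $b=0$. Then $d_2(P_0)^2\le1+\gamma/2$ and $\Delta=1/(4\mu)+\ln(1/(\mu\gamma))+\mu\gamma-1$.

While $u+|b|\le1/(4\mu)$, we have $d_2\ge3/4$ and $|\dot u|\le4|\dot b|$. With $h=\alpha\dot b$, this gives

$$u'+|b'|\le u+|b|+5|h|-h^2\le u+|b|+7.$$

So $d_2(P_k)\ge3/4$ whenever $1+7k\le1/(4\mu)$. For small $\mu$, this includes all $k\le\Delta/8$. □

## VII. Conclusion

For max-det problems that attain their minimum, explicit step sizes make the Newton recursion converge quadratically on the whole region $d_2\le1$ after $O(1+\min\{\rho,\ln(1+\Delta)\})$ iterations. For grasping problems this delay is an absolute constant. Within the recursion (1), neither the order of the delay nor the threshold one can be improved.

The results assume exact arithmetic. The constants, including the switching level $10^{-6}$, were chosen to keep the proofs short, and we have not tested the algorithm on a hand. The instances of Theorem 2 have on the order of $q^2$ constraints, so the best bound in terms of $m$ alone is only located between the orders $\sqrt m$ and $m$.

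## Appendix: Completion of the Proof of Theorem 1

We prove that the number of cycles is at most $5\rho+O(1)$. Below, $c$ and $K$ are positive absolute constants that may change from line to line. The notation $A\asymp B$ means $cB\le A\le KB$.

### A. Principal Angles

Given $\mathcal N$ and a unit vector $v$, let $\sin\theta_1\ge\dots\ge\sin\theta_m$, with $\theta_i\in[0,\pi/2]$, be the singular values of $X\mapsto X_o$ on $\mathcal N$. We call the $\theta_i$ the angles of $(\mathcal N,v)$. The map $X\mapsto X-X_o$ on $\mathcal N$ has singular values $\cos\theta_i$, with the same singular vectors. By the Courant–Fischer theorem,

$$\tan\theta_i=\max_{\mathcal F\subset\mathcal N,\ \dim\mathcal F=i}\ \ \min_{0\ne X\in\mathcal F}\frac{\|X_o\|}{\|X-X_o\|}\in[0,\infty].\tag{19}$$

Put $\chi=\max_i\sin\theta_i\cos\theta_i$.

Let $X^{(i)}$ be an orthonormal basis of singular vectors. The $X^{(i)}_o$ are mutually orthogonal, and so are the $X^{(i)}-X^{(i)}_o$. Suppose that $W_o=0$ and that $M$ is the projection of $W$ onto $\mathcal N$. Bessel's inequality gives

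$$\|M_o\|^2=\sum_i\sin^2\theta_i\,\langle W,X^{(i)}-X^{(i)}_o\rangle^2\le\chi^2\|W\|^2.\tag{20}$$

A step changes both $\mathcal N$ and $v$. Let $\theta_i$, $\hat\theta_i$, $\theta_i'$ be the angles of $(\mathcal N,v)$, $(\mathcal N',v)$, $(\mathcal N',v')$, respectively. Define $\chi$, $\hat\chi$, $\chi'$ accordingly.

*Lemma 5:* There is an absolute $\delta_0>0$ such that every step with $\alpha\ge1$, $0\le s\le\delta_0$, and $x\le\delta_0$ has the following properties.

a) $\epsilon'\le2s+5x$ and $\eta'\le5x$.

b) $\tan\hat\theta_i\asymp\sqrt\alpha\,\tan\theta_i$.

c) $\hat\chi\asymp\chi'$ and $|\theta_i'-\hat\theta_i|\le Kx\chi'$.

d) If $\alpha=1$, then $\mathrm{dist}(Y',\mathcal N')\le K(x^2+x\chi')$.

*Proof:* a) Let $M=R-D'$, the projection of $R$ onto $\mathcal N'$. Since $U\perp\mathcal N'$, the matrix $M$ is also the projection of

$$W=R-(\sigma/\tau)U=R_2-(\sigma/\tau)U_2.$$

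Here $\sigma/\tau=(1-s)(a+1/\alpha)\le2$. By (10) and (20),

$$\|M\|\le4x,\qquad\|M_o\|\le4x\hat\chi.$$

Hence $D'=\sigma V+R_2-M$ is within $5x$ of $\sigma V$, and $\sigma\ge1-2s$. Weyl's inequality gives $\epsilon'\le2s+5x$ and bounds the other eigenvalues of $D'$ by $5x$ in modulus. So $a'V'$ is a best rank-one approximation of $D'$, and $\eta'\le5x$.

b) For $X\in\mathcal N$, the relation $\langle X,D\rangle=0$ gives $\|X_1\|\le\eta\|X_2\|/a$. Thus $X_1$ and $GX_1G=(1+\alpha a)X_1$ both have norm at most $3x\|X_2\|$. It follows that

$$\|GXG-(GXG)_o\|\asymp\|X_2\|\asymp\|X-X_o\|,\qquad\|(GXG)_o\|\asymp\sqrt\alpha\,\|X_o\|.$$

Now apply (19).

c) After a change of phase, $v'=v\cos\omega+w\sin\omega$, with $w\perp v$ a unit vector and $\omega\in[0,\pi/2]$. The equation $D'v'=a'v'$ gives

$$(a'-w^HD'w)\sin\omega=-w^HMv\,\cos\omega,\qquad(a'-v^HD'v)\cos\omega=-v^HMw\,\sin\omega.\tag{21}$$

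We have $|w^HD'w|\le5x$ and $|w^HMv|\le\|M_o\|$. Hence $\sin\omega\le Kx\hat\chi$.

Since $\|V-V'\|_2=\sin\omega$, the maps $X\mapsto X_o$ defined by $v$ and by $v'$ differ by at most $6\sin\omega$ in operator norm. The sines and the cosines of the angles therefore change by at most this amount. So $|\theta_i'-\hat\theta_i|$ and $|\chi'-\hat\chi|$ are at most $Kx\hat\chi$. For small $\delta_0$, this proves c).

d) From $\langle M,U\rangle=0$ we get $|v^HMv|\le\|M\|\|U_2\|/\tau\le Kx^2$. Since $v^HD'v=\sigma-v^HMv$, the second equation in (21) gives $|a'-\sigma|\le Kx^2$. For $\alpha=1$ we have $R_2=Y^2$. Thus

$$\|Y'+M\|=\|\sigma V-a'V'+Y^2\|\le K(x^2+x\chi'),$$

and $M\in\mathcal N'$. □

### B. The Effect of One Cycle

Number the cycles from zero. A subscript $j$ on $\epsilon,\chi,\alpha,s,x$ now refers to the start of cycle $j$ and to its long step. Let $\epsilon_{j+1}$ be the value of $\epsilon$ at the end of cycle $j$.

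Let $\delta>0$ be a small absolute constant, fixed at the end. The constants $c$ and $K$ will not depend on it. Call cycle $j$ *deep* if $\epsilon_{j+1}\le\delta^4$. Since $\epsilon_j$ increases, the deep cycles come first. By (17), the number of other cycles is bounded in terms of $\delta$ alone. It therefore suffices to show that there are at most $5\rho+5$ deep cycles.

In a deep cycle, (16) and Lemma 4 give

$$s_j\le\delta,\qquad x_j\le\delta,\qquad1/\alpha_j\le\delta.\tag{22}$$

By Lemma 5a), the first intermediate point has $\epsilon'\le7\delta$ and $\eta'\le5\delta$. The second has $\epsilon''\le39\delta$ and $\eta''\le25\delta$. Both $\epsilon'$ and $\epsilon''$ are positive by (11) and (6). So Lemma 5 applies to all three steps.

For a unit step, Lemma 5b) changes each sine and each cosine by a bounded factor. By Lemma 5c), the values of $\chi$ at both intermediate points are then comparable to $\chi_{j+1}$. Let $\theta_i$ and $\theta_i^+$ be the angles at the start and at the end of the cycle. Composing b) and c) over the three steps gives

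$$\sin\theta_i^+\ge c\min\{1,\sqrt{\alpha_j}\tan\theta_i\}-K\delta\chi_{j+1},\tag{23}$$

$$\cos\theta_i^+\le K\alpha_j^{-1/2}\cot\theta_i+K\delta\chi_{j+1}.\tag{24}$$

*Lemma 6:* If cycles $j-1$ and $j$ are deep, then $\alpha_j\chi_j^2\ge c$.

*Proof:* The last step of cycle $j-1$ starts at a point with $\|D''\|\le1$ and $\|D''\|_2=1-\epsilon''$. By (6), $1-\epsilon_j\le\|(D'')^2\|\le1-\epsilon''$. Hence $(\eta'')^2\le2\epsilon''\le2\epsilon_j$. Dropping the subscript $j$, Lemma 5d) gives

$$\|Y-N\|\le K(\epsilon+\chi\sqrt\epsilon)$$

at the start of cycle $j$. We have $\eta>0$, since otherwise $s=0.01$, contrary to (22).

If $\|Y-N\|>\eta/2$, then $\eta\le K(\epsilon+\chi\sqrt\epsilon)$, and so

$$\alpha_{\rm I}^3\ge c\min\{\epsilon^{-3},\ \epsilon^{-1}\chi^{-4}\}\ge c\min\{\epsilon^{-1},\chi^{-2}\}^3.$$

If $\|Y-N\|\le\eta/2$, we use $\|N_o\|\le\chi\eta$ from (20) to get $\alpha_{\rm II}\ge c\min\{\eta^{-1},\chi^{-2}\}$.

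In both cases, (9) gives $\max\{s,\ x,\ \alpha\chi^2\}\ge c$. For $\delta<c$, (22) excludes the first two terms. □

### C. Counting the Deep Cycles

Let $p_j$ be the number of angles larger than $\pi/4$ at the start of cycle $j$. We may take $E$ block diagonal. The top eigenvalue of $D$ is simple, so $v$ is supported in one block. For $X\in\mathcal N$, the part $X_o$ is determined by the vector $(I-V)Xv$, which lies in that block and is orthogonal to $v$. So at most $\rho$ angles are nonzero, and $0\le p_j\le\rho$.

For small $\delta$, (22) and (24) show that an angle larger than $\pi/4$ remains so after a deep cycle. Thus $p_{j+1}\ge p_j$ for every deep cycle $j$. We claim that

$$p_{j+5}>p_j\quad\text{whenever } j\ge1\text{ and cycles }j-1,\dots,j+4\text{ are deep.}\tag{25}$$

Suppose instead that $p_j=\dots=p_{j+5}=p$, and let $j\le l\le j+3$.

Assume first that the maximum defining $\chi_l$ is attained at an angle $\theta_i\le\pi/4$. Then $\tan\theta_i\ge\chi_l$. By Lemma 6 and (23), the sine of the $i$th angle is at least an absolute constant after cycle $l$. By (22) and (24), its cosine is at most $K\sqrt\delta$ after cycle $l+1$. For small $\delta$ this gives $p_{l+2}>p$, a contradiction.

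Hence $p\ge1$, and $\chi_l$ is attained at $\theta_p$, the smallest angle above $\pi/4$. At the start of each of these four cycles, therefore,

$$\chi_l\le\cos\theta_p\le\cot\theta_p\le2\chi_l.$$

Apply (24) with $i=p$ and absorb its last term into the left side. This gives

$$\chi_{l+1}^2\le K\chi_l^2/\alpha_l,\qquad l=j,\ j+1,\ j+2.$$

By Lemma 4, each of these three step sizes is at least $\epsilon_{j+3}^{-1/3}/4$. Multiplying the three inequalities yields $\chi_{j+3}^2\le K\epsilon_{j+3}$. With Lemma 6 and (22), we obtain

$$c\le\alpha_{j+3}\chi_{j+3}^2\le Ks_{j+3}\le K\delta.$$

This is false for small $\delta$. We fix $\delta$ small enough for this and for the finitely many earlier requirements, and (25) follows.

If there were $5\rho+6$ deep cycles, then (25) with $j=1,6,\dots,5\rho+1$ would give $p_{5\rho+6}>\rho$. So there are at most $5\rho+5$ deep cycles, and $3J\le15\rho+K_0$ for an absolute constant $K_0$. □
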